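# Interventions that depend on the observed treatment process collapse to static interventions under unmeasured treatment preference

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental propensity score interventions, modified treatment policies and representative interventions are meant to describe modest changes to usual care. We show that, with many treatment decisions, their generalized g-formula can describe "always treat" instead. This happens when treatment depends on an unmeasured preference that fluctuates slowly and affects outcomes only through treatment, so that exchangeability holds. If the preference persists for about $\tau$ visits, every intervention that raises treatment by much more than $\tau^{-1/2}$ acts as though everyone had the most extreme preference. The result needs no parametric, Gaussian or Markov assumption. For incremental interventions under a mixed logistic model, with a preference that persists over all $J$ visits, the threshold $J^{-1/2}$ is sharp. The g-formula converges to survival under no intervention below it and to survival under "always treat" above it, even when the policy it represents has a vanishing effect. At the threshold, for a Brownian preference, it converges to an explicit intervention on the preference itself. We also give an alternative estimand, with a doubly robust estimating function, that avoids the problem when treatment affects later treatment only through measured covariates.

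**Keywords:** Causal inference, Generalized g-formula, Incremental interventions, Modified treatment policies, Unmeasured heterogeneity

## 1. Introduction

Strategies such as "always treat" are often far from anything a health system could deliver. This has led to interventions defined relative to usual care, whose effects are computed from the generalized g-formula of Robins (1986) [1]. Examples are threshold interventions [2], representative interventions [3], incremental propensity score interventions [4] and longitudinal modified treatment policies [5]. Wen, Marcus and Young (2021) [6] treated these together as interventions that depend on the *observed treatment process*. They gave sufficient conditions for multiply robust estimation and proposed a multiplicative shift to represent a realistic increase in treatment uptake. Kim, Kennedy and Naimi (2021) [7] recommended incremental interventions for studies with many time points, and showed large efficiency gains over "always treat" when the propensity score is constant.

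The appeal of these estimands rests on the premise that a small change at each visit amounts to a small change in care. Earlier work gives reasons for caution. Richardson and Robins (2013) [8] and Young, Hernán and Robins (2014) [9] showed that standard exchangeability is not enough for the g-formula to equal the effect of modifying the natural value of treatment. Current methods therefore either exclude unmeasured common causes of successive treatments [5, 10] or interpret the estimand as a random draw from the modified treatment distribution [4, 5, 6]. Such common causes are known to mimic an effect of past treatment on later treatment [11], and a sequence model can mistake its own actions for evidence about them [12]. Frick, Iijima and Ishii (2023) [13] showed that Bayesian learning about a fixed state can be overturned by an arbitrarily small misspecification. To our knowledge, none of this work determines what the generalized g-formula becomes as the number of visits grows.

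In this paper, we show that the premise can fail completely, under either interpretation and without any unmeasured confounding. Our main result is a finite-$J$ bound that covers all of the interventions above, arbitrary feedback between treatment and measured covariates, and a nonparametric class of evolving unmeasured causes. For the two incremental interventions we locate the sharp threshold and, in a Brownian model, find the limit at the threshold. The identification and estimation theorems cited above remain correct. Our results concern the estimand, so they apply to every consistent estimator of it.

## 2. Observed data structure

We use the data structure of [6]. At visits $j=0,\ldots,J-1$, let $L_j$ be a discrete vector of covariates, $A_j\in\{0,\ldots,M\}$ an ordered treatment with $M\ge1$, and $Y_{j+1}$ an indicator of survival to the next visit, with $Y_0=1$. The observed data are
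$$O=(L_0,A_0,Y_1,\ldots,L_{J-1},A_{J-1},Y_J)\sim P.$$
Overbars denote histories, and $H_j=(\bar L_j,\bar A_{j-1},\bar Y_j)$ is the measured past. Among survivors, the observed treatment process is $f_j(a)=P(A_j=a\mid H_j)$. Treatment can start and stop repeatedly, as with daily adherence or physical activity. There is no censoring.

## 3. Intervention treatment distributions and the generalized g-formula

An intervention $g$ specifies distributions $q_j(a)=q_j(a\mid H_j)$. Let $P^g$, with expectation $E^g$, be the law obtained from $P$ by replacing each $f_j$ with $q_j$ and keeping the covariate and survival factors. The generalized g-formula is
$$\psi^g=E^g(Y_J).$$
We write $\psi^{\rm obs}=E(Y_J)$, and $\psi^{\max}$ for the g-formula of "always give level $M$".

Call $g$ *increasing* if $q_j$ is stochastically at least as large as $f_j$ at every history. Let $\Delta_j=\sum_a a\{q_j(a)-f_j(a)\}$ be the added dose. An increasing intervention has *strength* $\epsilon\in(0,1]$ if
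$$E\left\{\frac{\Delta_j}{\min_a f_j(a)}\,\Big|\,H_{j-1},A_{j-1},Y_j=1\right\}\ge\epsilon,\qquad j=1,\ldots,J-1. \tag{1}$$
The expectation is over $L_j$ only, so the intervention may be inactive at most visits. The following interventions are increasing.

- *Multiplicative shift* [6]. Here $M=1$. At visits with an indication $L_j^*=1$ we set $q_j(0)=\delta f_j(0)$, with $0\le\delta<1$. Otherwise $q_j=f_j$. If $P(L_j^*=1\mid H_{j-1},A_{j-1},Y_j=1)\ge c>0$, then (1) holds with $\epsilon=c(1-\delta)$. We call $\lambda=1-\delta$ the *size* of the shift.
- *Odds shift* [4]. Here $M=1$ and the odds of treatment are multiplied by $\delta>1$. Then (1) holds with $\epsilon=(\delta-1)/(2\delta)$. The size is $\lambda=\log\delta$.
- *Threshold, representative and dose shift interventions* [2, 3, 5]. For $A\sim f_j$ and $1\le d\le M$, let $q_j$ be the law of $\max(A,d)$, of $A$ given $A\ge d$, or of $\min(A+1,M)$. In each case $\Delta_j\ge f_j(0)$, so (1) holds with $\epsilon=1$.

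## 4. Unmeasured treatment preference

Let $U_0,\ldots,U_J$ be unmeasured variables. A component $Z_j\in(0,1)$ of $U_j$, the *preference*, represents something like a patient's motivation. The variable $U_0$ may depend on $L_0$. For a survivor at visit $j$, the next variables are generated in the order $A_j$, $U_{j+1}$, $(Y_{j+1},L_{j+1})$.

Fix $K\ge1$, an integer $r\ge1$ and a *persistence* $\tau\in[1,J]$. Put $w(z)=\{z(1-z)\}^r$, and let $E_j$ denote expectation given $(H_j,A_j,\bar U_j)$. Consider the following conditions among survivors at each visit.

1. *No confounding.* The law of $(Y_{j+1},L_{j+1})$ given $(H_j,A_j,\bar U_{j+1})$ depends only on $(H_j,A_j)$.

2. *Preference raises treatment.* We have $P(A_j=a\mid H_j,\bar U_j)=p_j(a\mid Z_j)$, where $p_j$ may also depend on $H_j$. Each $p_j(a\mid\cdot)$ is $K$-Lipschitz on $[0,1]$ and at least $w/K$. For $z>z'$ and $a<M$,
$$p_j(a+1\mid z)p_j(a\mid z')-p_j(a\mid z)p_j(a+1\mid z')\ge w(z)w(z')(z-z')/K .$$

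3. *Slow fluctuation.* The increment $\xi=Z_{j+1}-Z_j$ satisfies
$$|E_j\xi|\le \frac K\tau,\qquad E_j\xi^2\ge\frac{w(Z_j)^2}{K\tau}-\frac{K}{\tau^{3/2}},\qquad E_j|\xi|^3\le \frac{K}{\tau^{3/2}}.$$

4. *No absorption at zero.* For some constants $\alpha,\beta\ge0$, we have $E_j(1/Z_{j+1})\le\alpha/Z_j+\beta$. The sequence $y_0=E(1/Z_0)$, $y_{j+1}=\alpha y_j+\beta$ is at most $K$ for $j\le J$.

When the generating steps are read causally, Condition 1 says that $U$ affects outcomes only through treatment. Exchangeability given the measured past then holds, and Condition 2 gives positivity. Thus $\psi^g$ correctly identifies survival when treatment is drawn from $q_j$. The covariate and survival processes are otherwise unrestricted.

**Example 1** (Mixed logistic model). Let
$$p_j(a\mid z)\propto\exp\{\gamma_j(a,H_j)\}\,z^a(1-z)^{M-a}, \tag{2}$$
where the $\gamma_j$ are arbitrary uniformly bounded functions. For $M=1$, this is a logistic model in the measured past with an added term $B_j=\operatorname{logit}Z_j$. Condition 2 holds with $r=M$, and $p_j(M\mid1)=1$. Conditions 3 and 4 hold, with $K$ free of $\tau$ and $J$, in both of the following cases (Appendix B).

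(i) $B_j$ is a centered stationary Gaussian autoregression with lag-one correlation $e^{-1/\tau}$ and any fixed variance $\sigma^2>0$.

(ii) $\tau=J$ and $B_j=B(j/J)$, where $B$ is an Itô process with bounded drift, volatility bounded above and away from zero, and $Ee^{-B(0)}$ bounded. Its coefficients may depend on the whole measured and unmeasured past.

## 5. Collapse of the generalized g-formula

### 5.1. Treatment under the intervention

A case with a constant preference shows the mechanism exactly. It is an urn process of the kind studied in [14].

**Example 2.** Let $Z$ be uniform on $(0,1)$ and, given $Z$, let treatments be independent Bernoulli($Z$), with no deaths. Then $f_j(0)=(1+N_j)/(j+2)$, where $N_j$ counts the earlier untreated visits. Apply the multiplicative shift at every visit. Since $E^g(N_{j+1}-N_j\mid H_j)=\delta f_j(0)$,
$$\frac{P^g(A_j=0)}{P(A_j=0)}=\delta\prod_{k=3}^{j+2}\left(1-\frac{1-\delta}{k}\right).$$
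A program that independently converts each untreated visit with probability $1-\delta$ gives the ratio $\delta$. In the g-formula, the ratio tends to zero for every $\delta<1$. By the 26th visit, nominal reductions of 5%, 15% and 25% have become 16%, 41% and 59%.

In this example, $f_j$ reads each added treatment as evidence of a higher preference, and the intervention is then applied on top of the raised prediction. One might expect a fluctuating preference to prevent this, because old evidence is forgotten. Our main result shows that it does not.

**Theorem 1.** *Suppose Conditions 1–4 hold and $g$ is increasing with strength $\epsilon$. Put*
$$\mathcal E=\left(\frac1{\epsilon\sqrt\tau}+\frac1{\tau^{1/4}}\right)^{1/(12r)}.$$
*There is a constant $C$, depending only on $K$, $M$ and $r$, such that*
$$\frac1J\sum_{j=0}^{J-1}E^g\Big\{Y_j\sum_a\big|f_j(a)-p_j(a\mid1)\big|\Big\}\le C\mathcal E. \tag{3}$$
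*If $p_j(M\mid1)=1$ at every history, as in Example 1, then*
$$\frac1J\sum_{j=0}^{J-1}P^g(Y_j=1,\ A_j<M)\le C\mathcal E. \tag{4}$$

The proof is in Appendix A. When $\epsilon\sqrt\tau$ is large, (3) says that the "usual care" inside the g-formula is the care of a person with the highest possible preference. By (4), nearly every visit then receives the maximum dose. This includes visits with $L_j^*=0$, at which the multiplicative shift nominally makes no intervention. Likewise, "give at least dose $d$" becomes "give dose $M$".

A heuristic explanation is as follows. At each visit, the intervention raises the posterior mean of $Z_j$ by about $\epsilon$ times its posterior variance. That mean stays below one, and drift can lower it by only $K/\tau$ per visit. The posterior variance must therefore average $O\{1/(\epsilon\tau)\}$. However, away from the endpoints, a fluctuating preference cannot be tracked with variance below order $\tau^{-1/2}$.

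The difficulty is that a tracking bound is needed under $P^g$, whose typical histories can be extremely unlikely under $P$. Standard filtering bounds do not apply there. We obtain a sufficient bound by following two independent draws from the posterior.

### 5.2. Survival and a sharp threshold

For the interventions listed in Section 3, let $\psi_U^g$ be survival when the same rule is applied to $p_j(\cdot\mid Z_j)$ in place of $f_j$. This is the g-formula of an analyst who also measures $U$. For the multiplicative shift, it is also survival under the actual policy "at an indicated visit, treat with probability $1-\delta$, and otherwise leave the decision alone".

To pass from treatment to survival, we require that no single decision dominates the outcome.

5. *Small effect of one visit.* Given $(H_j,\bar U_j)$, changing $A_j$ changes the probability of survival to $J$ by at most $K/J$. This holds both when later visits receive level $M$ and when they receive usual care.

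**Corollary 1.1.** *Suppose model (2) and Conditions 1–5 hold, with $r=M$.*

*(a) Every increasing intervention with strength $\epsilon$ satisfies $|\psi^g-\psi^{\max}|\le C\mathcal E$.*

*(b) Let $M=1$ and $\tau=J$. For a multiplicative or odds shift of size $\lambda\in(0,1]$,*
$$
\begin{aligned}
|\psi^g-\psi^{\rm obs}|&\le C\lambda\sqrt J,\\
|\psi^g-\psi^{\max}|&\le C\{(\lambda\sqrt J)^{-1}+J^{-1/4}\}^{1/12},\\
|\psi_U^g-\psi^{\rm obs}|&\le C\lambda .
\end{aligned}
$$
*The constant depends only on $K$, $M$, the bound on $\gamma_j$ and, for the multiplicative shift, the constant $c$ of Section 3.*

The proof is in Appendix B. Suppose $\psi^{\max}-\psi^{\rm obs}$ stays away from zero. As $J\to\infty$, the curve $\lambda\mapsto\psi^g$ becomes a step function. Its entire change takes place on the scale $\lambda\asymp J^{-1/2}$.

For instance, take $\lambda=J^{-1/4}$. An analyst who measures $U$ finds no effect in the limit, while one who does not finds the full effect of "always treat". Both have a sufficient set of confounders.

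The data cannot show which answer describes the actual policy. The same law $P$ arises from a causal model with no $U$, in which $A_j$ is drawn directly from $f_j$. In that model, the policy behind the multiplicative shift does have survival $\psi^g$. The assumption of no unmeasured common causes of successive treatments can therefore account for the whole estimated effect.

### 5.3. The limit at the threshold

The scale $\lambda\asymp J^{-1/2}$ is of statistical interest because inverse probability weights remain stable there. For the odds shift, the cumulative weight has second moment at most $e^{J\lambda^2/4}$ (Appendix B).

Consider a binary treatment with no covariates and every visit indicated. Let $B(t)=b_0+\sigma W(t)$, where $W$ is a standard Brownian motion and $\sigma>0$. Given $W$, treatments are independent with probabilities $Z_j=\operatorname{expit}B(j/J)$. The probability of death after visit $j$ is $h_{A_j}/J$, for constants $h_0,h_1\ge0$. Conditions 1–5 hold with $\tau=J$. Because $f_j$ depends only on earlier treatments, we may generate all $J$ treatments first and survival afterwards.

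**Theorem 2.** *In this model, suppose $\lambda\sqrt J\to\theta\in[0,\infty)$. Let $B^*$ solve*
$$dB^*(t)=\sigma\chi\{B^*(t)\}\,dt+\sigma\,dW(t),\qquad B^*(0)=b_0, \tag{5}$$
*where $\chi(b)=\theta e^{-b/2}$ for the multiplicative shift and $\chi(b)=\theta/\{2\cosh(b/2)\}$ for the odds shift. Under $P^g$, the cumulative dose $t\mapsto J^{-1}\sum_{j<Jt}A_j$ converges in distribution, in the uniform norm on $[0,1]$, to $t\mapsto\int_0^t\operatorname{expit}B^*(s)\,ds$. Consequently,*
$$\psi^g\to E\exp\left\{-h_0+(h_0-h_1)\int_0^1\operatorname{expit}B^*(t)\,dt\right\}.$$

The proof is in Appendix C. In the limit, treatment given the preference is unchanged, and the preference acquires a drift. The g-formula thus evaluates an intervention on an unmeasured variable that treatment does not affect. Meanwhile, $\psi_U^g\to\psi^{\rm obs}$.

Rescaling $\delta$ does not recover the intended treatment process. Under the law defining $\psi_U^g$, with fixed $\lambda\in(0,1)$, the limiting cumulative dose has initial slope strictly between $\operatorname{expit}b_0$ and $1$. By Theorems 1 and 2, every limit under $P^g$, for any sequence of sizes, has initial slope $\operatorname{expit}b_0$ or $1$.

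## 6. An alternative estimand and model double robustness

The collapse comes from feeding assigned treatments back into $f_j$. This can be avoided for rules of the form $q_j(a)=\sum_s\kappa_j(a\mid s,\bar L_j)f_j(s)$, with known kernels $\kappa_j$. The multiplicative shift, threshold and dose shift interventions have this form. Draw an auxiliary treatment from the observed treatment process evaluated at the *earlier auxiliary treatments*, and then apply $\kappa_j$.

To write the resulting g-formula, let $\Pi(\bar a,\bar l)$ be the product of the treatment factors of $P$ along a surviving history. Let $\Gamma(\bar a,\bar l)$ be the product of its covariate and survival factors. With $\kappa(\bar a\mid\bar s,\bar l)=\prod_j\kappa_j(a_j\mid s_j,\bar l_j)$, define
$$\psi^\circ=\sum_{\bar l,\bar s,\bar a}\Pi(\bar s,\bar l)\,\kappa(\bar a\mid\bar s,\bar l)\,\Gamma(\bar a,\bar l).$$
Suppose covariates take finitely many values and all these factors are positive. Then $\psi^\circ=E(X_1)=E(X_2)$, where
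$$X_1=Y_J\frac{\sum_{\bar s}\Pi(\bar s,\bar L)\kappa(\bar A\mid\bar s,\bar L)}{\Pi(\bar A,\bar L)},\qquad X_2=Y_J\frac{\sum_{\bar a}\kappa(\bar a\mid\bar A,\bar L)\Gamma(\bar a,\bar L)}{\Gamma(\bar A,\bar L)}.$$
Let hats denote evaluation under a fixed working law with positive factors.

**Proposition 1.** *(a) Suppose Condition 1 holds, and the laws of $A_j$ and $U_{j+1}$ given their pasts depend only on $(\bar L_j,\bar U_j)$. Then $\psi^\circ=\psi_U^g$ for every $J$.*

*(b) The function*
$$\hat X_1+\sum_{j=0}^{J-1}\left\{\hat E(\hat X_2-\hat X_1\mid H_j,A_j)-\hat E(\hat X_2-\hat X_1\mid H_j)\right\} \tag{6}$$
*has mean $\psi^\circ$ if either the working treatment factors or the working covariate and survival factors are correct.*

The proof is in Appendix D. Both parts apply established ideas: (a) uses the factorization of Tian and Pearl (2002) [15], and (b) follows the argument of Robins, Rotnitzky and van der Laan (2000) [16] for factorized likelihoods. Part (a) allows any unmeasured preference, but excludes effects of treatment on later treatment that bypass the measured covariates.

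## 7. Discussion

Unmeasured causes of treatment alone are harmless for static strategies. We have shown that they can determine the entire effect of an intervention that depends on the observed treatment process. Interpreting the estimand as a random draw preserves identification, but the intervention so identified need not be modest. A useful check is to estimate the marginal treatment distribution under $P^g$ at each visit and compare it with the uptake that the intervention was meant to produce.

Our results have limits. Condition 2 excludes treatments that are never stopped once started, so the theorems do not apply to pure initiation strategies, including those with a grace period. They concern $f_j$ given the full measured past, as in the usual definitions. Conditioning on only a few recent treatments defines a different estimand. Finally, the threshold in Corollary 1.1 is sharp, but we do not claim that the exponent in $\mathcal E$ is. Example 2 and Theorem 2 are better guides to magnitude in a study of moderate length.

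## Appendix A. Proof of Theorem 1

Throughout, $C$ depends only on $K,M,r$ and may change between lines. We may assume $\tau\ge K^2$, since otherwise the bounds hold by enlarging $C$.

**Notation.** For a survivor, let $\pi_j$ be the law of $Z_j$ given $H_j$ in the observational study. Write $\pi_j(\phi)$ for the integral of a function $\phi$. Then $f_j(a)=\pi_j\{p_j(a\mid\cdot)\}>0$, so $P^g\ll P$. The law of $Z_j$ given $(H_j,A_j=a)$ is
$$\pi_j^a(dz)=p_j(a\mid z)\,\pi_j(dz)/f_j(a).$$
By Condition 1, $\pi_{j+1}$ is the law of $Z_{j+1}$ given $(H_j,A_j)$. We use this as its definition whenever $Y_j=1$, and set $\pi_{j+1}=\pi_j$ when $Y_j=0$. These posteriors are fixed functions of the measured history, and we study them when that history is drawn from $P^g$.

Write $w'$ for $w(z')$, and define
$$m_j=\pi_j(w),\qquad D_j=\iint ww'(z-z')^2\,\pi_j(dz)\pi_j(dz').$$
Condition 2 gives $0<m_j\le K\min_af_j(a)$. Within a single visit we drop $j$ and write $f_a,q_a,p_a(z)$.

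**Step 1: an upper bound on posterior spread.** Let $d_a=\sum_{b\le a}(f_b-q_b)\ge0$. Summation by parts gives, for any numbers $x_a$,
$$\sum_a(q_a-f_a)x_a=\sum_{a<M}d_a(x_{a+1}-x_a). \tag{7}$$
In particular, $\sum_{a<M}d_a=\Delta$. For integrable $\phi$, symmetrization gives
$$\pi^{a+1}(\phi)-\pi^a(\phi)=\iint\frac{\{\phi(z)-\phi(z')\}\{p_{a+1}(z)p_a(z')-p_a(z)p_{a+1}(z')\}}{2f_af_{a+1}}\,\pi(dz)\pi(dz'). \tag{8}$$
The second factor in the numerator has the sign of $z-z'$. Put $g_a=\pi^{a+1}(z)-\pi^a(z)$ and $G=\sum_{a<M}d_ag_a$. From (8) and Condition 2,
$$G\ge\frac{\Delta D}{2K},\qquad |\pi^{a+1}(\phi)-\pi^a(\phi)|\le\operatorname{Lip}(\phi)\,g_a . \tag{9}$$

Since $\sum_af_a\pi^a=\pi$, equation (7) and Condition 3 show that, when $Y_j=1$,
$$E^g\{\pi_{j+1}(z)\mid H_j\}\ge\pi_j(z)+G_j-K/\tau .$$
Posterior means lie in $[0,1]$ and $J\ge\tau$. Summing over visits therefore gives
$$\sum_jE^g(Y_jG_j)\le CJ/\tau. \tag{10}$$

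By (9), $G_j\ge\{\Delta_j/\min_af_j(a)\}\,m_jD_j/(2K^2)$. For $j\ge1$, the quantities $m_j$ and $D_j$ are functions of $(H_{j-1},A_{j-1})$. The conditional law of $L_j$ is the same under $P$ and $P^g$. Thus (1) and (10) imply
$$\sum_jE^g(Y_jm_jD_j)\le \frac{CJ}{\epsilon\tau}, \tag{11}$$
where the term $j=0$, which is at most one, is absorbed in the constant.

Now apply (7) and (8) to the decreasing function $1/z$. They give $\sum_aq_a\pi^a(1/z)\le\pi(1/z)$. Condition 4 and $Y_{j+1}\le Y_j$ then give, by induction,
$$E^g\{Y_j\pi_j(1/z)\}\le y_j\le K. \tag{12}$$

**Step 2: fluctuation separates two posterior draws.** Let $\omega=\tau^{1/4}$ and $k(z,z')=1-\cos\{\omega(z-z')\}$. Define
$$\varphi=ww'(1+k),\qquad S_j=(\pi_j\otimes\pi_j)(\varphi).$$
Then $m_j^2\le S_j\le3m_j^2\le1$. On $[0,1]^2$, derivatives of $\varphi$ of order $i\le3$ are bounded by $C\omega^i$. Both pure second derivatives equal $\omega^2ww'(1-k)+O(\omega)$.

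Given $(H_j,A_j=a)$, draw two independent copies of $\bar U_{j+1}$ from its observational conditional law. Condition further on both copies of $\bar U_j$, with current preferences $z,z'$. The increments $\xi,\xi'$ are then independent, and each satisfies Condition 3. In particular, their second moments are at most $K/\tau$.

Expand $E\varphi(z+\xi,z'+\xi')$ to second order. The first-order terms are $O(\omega/\tau)$, the mixed term is $O(\omega^2/\tau^2)$, and the remainder is $O(\omega^3\tau^{-3/2})$. The $O(\omega)$ parts of the pure second derivatives contribute $O(\omega/\tau)$. All of these are $O(\tau^{-3/4})$, so
$$E\varphi(z+\xi,z'+\xi')\ge\varphi+\tfrac12\omega^2ww'(1-k)(E\xi^2+E\xi'^2)-C\tau^{-3/4}.$$
Use the lower bound on the second moments in the term without $k$, and the upper bound in the term with $k$. The right side is then at least $\tilde\varphi-C\tau^{-3/4}$, where
$$\tilde\varphi=\varphi+\frac{ww'}{\sqrt\tau}\left\{\frac{w^2+w'^2}{2K}-Kk\right\}.$$
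Averaging over the two copies gives
$$S_{j+1}\ge x_{A_j}-C\tau^{-3/4},\qquad x_a=(\pi_j^a\otimes\pi_j^a)(\tilde\varphi). \tag{13}$$

Since $\tau\ge K^2$, we have $0\le\tilde\varphi\le4ww'$. Also, $\tilde\varphi$ is $C\omega$-Lipschitz in each argument. Finally, $k\le\omega^2(z-z')^2/2$ and $\pi(w^3)\ge m^3$, so
$$(\pi\otimes\pi)(\tilde\varphi)\ge S+\frac{m^4}{K\sqrt\tau}-\frac K2D. \tag{14}$$

**Step 3: one treatment removes little of this separation.** Change the factors of $\pi^a\otimes\pi^a$ one at a time and apply (9). This gives $|x_{a+1}-x_a|\le C\omega g_a$. By (7),
$$\sum_aq_ax_a\ge\sum_af_ax_a-C\omega G. \tag{15}$$
Next, use $xy\ge-(x-y)^2/4$, the Lipschitz bound on $p_a$, and $f_a\ge m/K$ to obtain
$$\sum_a\frac{p_a(z)p_a(z')}{f_a}=1+\sum_a\frac{\{p_a(z)-f_a\}\{p_a(z')-f_a\}}{f_a}\ge1-\frac{C(z-z')^2}{m}.$$
Multiply by $\tilde\varphi\in[0,4ww']$ and integrate against $\pi\otimes\pi$. The result is
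$$\sum_af_ax_a\ge(\pi\otimes\pi)(\tilde\varphi)-CD/m. \tag{16}$$
Combining (13)–(16) and $m_j\le1$, we find that, when $Y_j=1$,
$$E^g(S_{j+1}\mid H_j)-S_j\ge\frac{m_j^4}{K\sqrt\tau}-C\left(\frac{D_j}{m_j}+\omega G_j+\tau^{-3/4}\right). \tag{17}$$

**Step 4: summing over visits.** We have $S_{j+1}^2-S_j^2\ge2S_j(S_{j+1}-S_j)$, and $S_{j+1}=S_j$ when $Y_j=0$. Multiply (17) by $2S_j$, use $m_j^2\le S_j\le3m_j^2\le1$, and sum expectations. By (10) and (11),
$$\frac{2}{K\sqrt\tau}\sum_jE^g(Y_jm_j^6)\le1+C\sum_jE^g\{Y_j(m_jD_j+\omega G_j+\tau^{-3/4})\}\le CJ\left(\frac1{\epsilon\tau}+\tau^{-3/4}\right).$$
Hence $J^{-1}\sum_jE^g(Y_jm_j^6)\le C\mathcal E^{12r}$.

The Cauchy–Schwarz and Jensen inequalities give
$$\pi(1-z)\le\big[\pi\{z(1-z)\}\,\pi(1/z)\big]^{1/2}\le\big\{m^{1/r}\pi(1/z)\big\}^{1/2}.$$
Apply both inequalities again to the average over visits and histories, and use (12):
$$\frac1J\sum_jE^g\{Y_j\pi_j(1-z)\}\le K^{1/2}\Big\{\frac1J\sum_jE^g(Y_jm_j^6)\Big\}^{1/(12r)}\le C\mathcal E .$$
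Since $|f_j(a)-p_j(a\mid1)|\le K\pi_j(1-z)$, this proves (3). Since $q_j(M)\ge f_j(M)$, (4) follows. ∎

## Appendix B. Example 1 and proof of Corollary 1.1

**Example 1.** The normalizing constant $N(z)$ in (2) is bounded above and away from zero, and has a bounded derivative. This gives the Lipschitz and lower bounds in Condition 2. The remaining expression in that condition equals
$$\frac{e^{\gamma_j(a,H_j)+\gamma_j(a+1,H_j)}}{N(z)N(z')}(zz')^a\{(1-z)(1-z')\}^{M-a-1}(z-z'),$$
which has the required lower bound with $r=M$.

In both (i) and (ii), $B_j$ samples an Itô process at spacing $1/\tau$. In (i) this is an Ornstein–Uhlenbeck process. By Itô's formula, $Z=\operatorname{expit}B$ has bounded drift, where in (i) we use that $|B|Z(1-Z)$ is bounded. Its volatility lies between two positive multiples of $Z(1-Z)$. The first and third bounds in Condition 3 follow from this and the Burkholder–Davis–Gundy inequality. The Itô isometry gives the second, since $Z^2(1-Z)^2$ changes by $O(\tau^{-1/2})$ in mean over one step.

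For Condition 4, note that $1/Z=1+e^{-B}$. In (i), with $\rho=e^{-1/\tau}$, convexity gives
$$E_je^{-B_{j+1}}\le e^{-\rho B_j+(1-\rho)\sigma^2}\le\rho e^{-B_j}+(1-\rho)e^{\sigma^2}.$$
So we may take $\alpha=\rho$ and $\beta=(1-\rho)(1+e^{\sigma^2})$. In (ii), the bounded coefficients allow $\alpha=e^{C/J}$ and $\beta=0$.

**Corollary 1.1.** We use the standard telescoping identity for comparing two policies [17]. Let $\nu$ be either "always give $M$" or usual care. Let $V_j(a)$ be the survival probability given $(H_j,\bar U_j)$ when $A_j=a$ and $\nu$ is followed afterwards. Put $\bar V_j=Y_j\sum_a\nu_j(a)V_j(a)$ and $\bar V_J=Y_J$.

Under any policy $\mu$, the mean of $\bar V_{j+1}$ given $(H_j,\bar U_j,A_j)$ is $Y_jV_j(A_j)$. Summing the increments of $\bar V_j$ and using Condition 5 gives
$$|\psi^\mu-\psi^\nu|=\Big|\sum_jE^\mu\Big[Y_j\sum_a\{\mu_j(a)-\nu_j(a)\}V_j(a)\Big]\Big|\le\frac KJ\sum_jE^\mu\{Y_j\operatorname{TV}(\mu_j,\nu_j)\},$$
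where TV is total variation distance.

Take $\mu_j=q_j$, which gives $O$ the law $P^g$ by Condition 1, and let $\nu$ be "always give $M$". Then (4) proves (a). It also proves the second bound in (b), because both shifts have strength at least a constant multiple of $\lambda$.

Next let $\nu$ be usual care and $\mu$ its shift. The total variation distance is at most $\lambda$, which proves the third bound.

For the first bound, the chain rule for Kullback–Leibler divergence gives
$$\operatorname{KL}(P^g\Vert P)=\sum_jE^g\{Y_j\operatorname{KL}(q_j\Vert f_j)\}.$$
For the odds shift, let $\Lambda$ be the cumulant generating function of $A_j\sim f_j$. Since $\Lambda''\le1/4$,
$$\sum_aq_j(a)^2/f_j(a)=e^{\Lambda(2\lambda)-2\Lambda(\lambda)}\le e^{\lambda^2/4}.$$
Iterating gives the weight bound stated in Section 5.3. Jensen's inequality gives $\operatorname{KL}(q_j\Vert f_j)\le\lambda^2/4$.

For the multiplicative shift, bounding KL by the chi-squared divergence gives
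$$\operatorname{KL}(q_j\Vert f_j)\le\lambda^2/f_j(1)\le C\lambda^2\pi_j(1/z),$$
because $p_j(1\mid z)\ge z/C$ under (2). In view of (12), both shifts satisfy $\operatorname{KL}(P^g\Vert P)\le CJ\lambda^2$. Pinsker's inequality finishes the proof. ∎

## Appendix C. Proof of Theorem 2

We show that the standardized treatment residuals converge to the Brownian motion that drives the preference. This is a binary-data analogue of filtering with small observation noise [18]. Step 2 uses the Bayesian Cramér–Rao argument of Bobrovsky and Zakai (1975) [19].

Work under the observational law, with the same $W$ for every $J$. Write $f_j,q_j$ for $f_j(1),q_j(1)$, and put $B_j=B(j/J)$ and $Z(t)=\operatorname{expit}B(t)$. Define
$$s=\frac\sigma{\sqrt J},\qquad v_j=f_j(1-f_j),\qquad e_j=\frac{A_j-f_j}{\sqrt{v_j}},\qquad N_J(t)=\frac1{\sqrt J}\sum_{j<Jt}e_j .$$
Given $\bar A_{j-1}$, the variable $e_j$ has mean zero and variance one.

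**Step 1: $\max_j|f_j-Z_j|\to0$ in probability.** Let $\hat Z_j$ average the preceding $\lceil\sqrt J\rceil$ treatments, or equal $Z_0$ if there are fewer. Hoeffding's inequality given $W$, and the moments of Brownian increments, give $\|\hat Z_j-Z_j\|_6\le CJ^{-1/4}$. Since $f_j=E(Z_j\mid\bar A_{j-1})$, we have $\|f_j-Z_j\|_6\le2\|\hat Z_j-Z_j\|_6$. Markov's inequality and a union bound prove the claim. In particular, $\max_j1/v_j=O_P(1)$.

**Step 2: $N_J(t)\to W(t)$ in $L^2$.** Let $c_j=\operatorname{Cov}(B_j,Z_j\mid\bar A_{j-1})\ge0$. Increments of $W$ after time $j/J$ are independent of $e_j$, so
$$E\{N_J(t)W(t)\}=\frac1J\sum_{j<Jt}x_j,\qquad x_j=\frac1sE\left(\frac{c_j}{\sqrt{v_j}}\right). \tag{18}$$
Let $\zeta$ be a bounded function with $\zeta'=(\operatorname{expit}')^{1/2}$. By the Cauchy–Schwarz inequality,
$$\{\zeta(b)-\zeta(b')\}^2\le(b-b')(\operatorname{expit}b-\operatorname{expit}b').$$
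Hence $\operatorname{Var}\{\zeta(B_j)\mid\bar A_{j-1}\}\le c_j$.

Fix $u\in(0,1)$ and $\eta>0$. For large $J$, put
$$j=\lfloor Ju\rfloor,\quad n=\lceil J^{2/3}\rceil,\quad i=j-n,\quad V=v_i+\eta,\quad\rho=1-s\sqrt V.$$
Set $\ell_i=0$ and $\ell_k=\rho^{j-k}$ for $i<k\le j$, and define
$$T=\sum_{k=i+1}^j\frac{(\ell_k-\ell_{k-1})(B_k-B_{k-1})}{s^2}-\sum_{k=i+1}^{j-1}\ell_k(A_k-Z_k).$$
Condition on $(\bar B_i,\bar A_i)$. Then $-T$ is the derivative of the log density of $(B_{i+1},\ldots,B_j,A_{i+1},\ldots,A_{j-1})$ when each $B_k$ moves at speed $\ell_k$. Since $\ell_j=1$, integration by parts gives $E(T\phi)=E(\partial\phi/\partial B_j)$ for every $\phi(B_j,\bar A_{j-1})$ that is bounded with a bounded derivative.

The summands of $T$ are orthogonal given $\bar A_{i-1}$. For $i<k<j$ and large $J$,
$$E\{Z_k(1-Z_k)\mid\bar A_{i-1}\}\le v_i+C\sqrt{n/J}\le V.$$
Summing the geometric series gives
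$$E(T^2\mid\bar A_{i-1})\le\frac{\rho^{2n-2}}{s^2}+\frac{2V}{1-\rho^2}\le\{1+o(1)\}\frac{\sqrt V}{s}.$$
The $o(1)$ is uniform over histories because $\eta\le V\le\eta+1/4$.

Now take
$$\phi=I(v_j\le V)\,V^{-1/2}\big[\zeta(B_j)-E\{\zeta(B_j)\mid\bar A_{j-1}\}\big].$$
Integration by parts and the Cauchy–Schwarz inequality give
$$\left(E\left[I(v_j\le V)\sqrt{Z_j(1-Z_j)/V}\right]\right)^2\le E\left(\frac{T^2}{\sqrt V}\right)E\left(\frac{c_j}{\sqrt{v_j}}\right)\le\{1+o(1)\}x_j .$$
By Step 1, both $v_i$ and $v_j$ converge in probability to $v=Z(u)\{1-Z(u)\}>0$. The left side therefore tends to $[E\sqrt{v/(v+\eta)}]^2$. Letting $\eta\downarrow0$ shows that $\liminf x_{\lfloor Ju\rfloor}\ge1$.

Fatou's lemma and (18) give $\liminf E\{N_J(t)W(t)\}\ge t$. Since $EN_J(t)^2\to t=EW(t)^2$, the claim follows.

**Step 3: the likelihood ratio.** With $\chi_j=\sqrt J(q_j-f_j)/\sqrt{v_j}$, the likelihood ratio of the treatment sequence is
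$$R_J=\prod_j(1+J^{-1/2}\chi_je_j).$$
For either shift, Step 1 gives $\max_j|\chi_j-\chi(B_j)|\to0$ in probability and $\max_j|e_j|=O_P(1)$. Thus
$$\log R_J=\frac1{\sqrt J}\sum_j\chi_je_j-\frac1{2J}\sum_j\chi_j^2e_j^2+o_P(1).$$
The martingale $J^{-1}\sum_j\chi_j^2(e_j^2-1)$ has predictable variation $O_P(1/J)$. By Lenglart's inequality, $J^{-1}\sum_j\chi_j^2e_j^2\to\int_0^1\chi(B)^2dt$ in probability.

For the first sum, divide $[0,1]$ into $d$ equal intervals and freeze $\chi_j$ at the first visit of each. By Step 2, the resulting sum converges in probability to a left Riemann sum for $\int_0^1\chi(B)dW$. The error is a martingale whose predictable variation converges to
$$\int_0^1\big[\chi\{B(t)\}-\chi\{B(\lfloor td\rfloor/d)\}\big]^2dt.$$
This tends to zero as $d\to\infty$. Lenglart's inequality now gives, in probability,
$$R_J\to R=\exp\left\{\int_0^1\chi(B)\,dW-\frac12\int_0^1\chi(B)^2dt\right\}.$$

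The drift in (5) is smooth and nonnegative, so $B^*\ge b_0+\sigma W$. It is bounded on every half-line $[b,\infty)$, so the solution does not explode. Girsanov's theorem, applied with stopping when $|B|$ reaches $b$, gives
$$E\{R\,I(\sup|B|<b)\}=P(\sup|B^*|<b)\to1\qquad(b\to\infty).$$
Hence $ER=1=ER_J$, and Scheffé's lemma gives $R_J\to R$ in $L^1$.

Under the observational law, the cumulative dose $X_J$ converges uniformly in probability to $X=\int_0^{\cdot}Z(t)dt$, by Doob's inequality and continuity of $Z$. For every bounded continuous functional $F$,
$$E^gF(X_J)=E\{R_JF(X_J)\}\to E\{RF(X)\}.$$
Under the law with density $R$, the process $B$ solves (5). This proves convergence of the dose. The survival formula follows from
$$\psi^g=E^g\prod_j(1-h_{A_j}/J)=E^g\exp\{-h_0+(h_0-h_1)X_J(1)\}+O(1/J).\qquad∎$$

## Appendix D. Proof of Proposition 1

(a) Let $\mu_{\bar l}(d\bar u)$ be the product of the conditional laws of the unmeasured variables. By assumption it does not involve treatments. By Condition 1, the covariate and survival factors of the full-data law multiply to $\Gamma$. Integrating out $\bar u$ gives
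$$\Pi(\bar s,\bar l)=\int\prod_jp_j(s_j\mid\bar l_j,\bar u_j)\,\mu_{\bar l}(d\bar u).$$
The policy defining $\psi^g_U$ replaces $p_j(a_j\mid\cdot)$ by $\sum_{s_j}\kappa_j(a_j\mid s_j,\bar l_j)p_j(s_j\mid\cdot)$. Expanding the product and integrating gives $\sum_{\bar s}\Pi(\bar s,\bar l)\kappa(\bar a\mid\bar s,\bar l)$. Multiplying by $\Gamma(\bar a,\bar l)$ and summing gives $\psi^\circ$.

(b) If the working treatment factors are correct, each summand in (6) has mean zero given $H_j$, and $\hat X_1=X_1$.

For the other case, put $X=\hat X_2-\hat X_1$, so that $\hat EX=0$. Set $H_J=O$, and let conditioning on $(H_{-1},A_{-1})$ be vacuous. By telescoping, (6) equals
$$\hat X_2-\sum_{j=0}^J\{\hat E(X\mid H_j)-\hat E(X\mid H_{j-1},A_{j-1})\}.$$
If the working covariate and survival factors are correct, each of these summands has mean zero, and $\hat X_2=X_2$. ∎

## References

1. Robins JM. A new approach to causal inference in mortality studies with a sustained exposure period. *Math Modelling* 1986; 7: 1393–1512.
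2. Taubman SL, Robins JM, Mittleman MA and Hernán MA. Intervening on risk factors for coronary heart disease: an application of the parametric g-formula. *Int J Epidemiol* 2009; 38: 1599–1611.
3. Young JG, Logan RW, Robins JM and Hernán MA. Inverse probability weighted estimation of risk under representative interventions in observational studies. *J Am Stat Assoc* 2019; 114: 938–947.
4. Kennedy EH. Nonparametric causal effects based on incremental propensity score interventions. *J Am Stat Assoc* 2019; 114: 645–656.
5. Díaz I, Williams N, Hoffman KL and Schenck EJ. Nonparametric causal effects based on longitudinal modified treatment policies. *J Am Stat Assoc* 2023; 118: 846–857.
6. Wen L, Marcus JL and Young JG. Intervention treatment distributions that depend on the observed treatment process and model double robustness in causal survival analysis. arXiv:2112.00807, 2021.
7. Kim K, Kennedy EH and Naimi AI. Incremental intervention effects in studies with dropout and many timepoints. *J Causal Inference* 2021; 9: 302–344.
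8. Richardson TS and Robins JM. Single world intervention graphs (SWIGs). Working Paper 128, Center for Statistics and the Social Sciences, University of Washington, 2013.
9. Young JG, Hernán MA and Robins JM. Identification, estimation and approximation of risk under interventions that depend on the natural value of treatment using observational data. *Epidemiol Methods* 2014; 3: 1–19.
10. Díaz I, Williams NT, Morzywołek P and Rudolph KE. Modified treatment policies that depend on the sequence of natural treatment values. arXiv:2605.24167, 2026.
11. Heckman JJ. Heterogeneity and state dependence. In: Rosen S (ed) *Studies in Labor Markets*. University of Chicago Press, 1981.
12. Ortega PA, Kunesch M, Delétang G et al. Shaking the foundations: delusions in sequence models for interaction and control. arXiv:2110.10819, 2021.
13. Frick M, Iijima R and Ishii Y. Belief convergence under misspecified learning: a martingale approach. *Rev Econ Stud* 2023; 90: 781–814.
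14. Hill BM, Lane D and Sudderth W. A strong law for some generalized urn processes. *Ann Probab* 1980; 8: 214–226.
15. Tian J and Pearl J. A general identification condition for causal effects. In: *Proceedings of AAAI*, 2002.
16. Robins JM, Rotnitzky A and van der Laan M. Comment on "On profile likelihood". *J Am Stat Assoc* 2000; 95: 477–482.
17. Kakade S and Langford J. Approximately optimal approximate reinforcement learning. In: *Proceedings of ICML*, 2002.
18. Picard J. Nonlinear filtering of one-dimensional diffusions in the case of a high signal-to-noise ratio. *SIAM J Appl Math* 1986; 46: 1098–1125.
19. Bobrovsky BZ and Zakai M. A lower bound on the estimation error for Markov processes. *IEEE Trans Automat Control* 1975; 20: 785–788.
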